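\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{examples}[lemma]{Examples}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Ii}{{\mathcal I}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\Zz}{{\mathcal Z}}
\newcommand{\sM}{{\mathsf M}}
\newcommand{\sU}{{\mathsf U}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Probm}{\mathbf{Probm}}
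\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title[Learning probabilistic morphisms under convex metrics]{Learning probabilistic morphisms under convex metrics: a characterization and a quadratic gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\^e measures the loss of a Markov kernel by the distance $d$ between the joint law it generates and the true joint law. We determine when this loss is learnable uniformly over all distributions, on standard Borel spaces and with all universally measurable kernels as hypotheses. We assume that $d$ is convex, in the sense that some power $d^p$ is a countable supremum of linear functionals. This covers Wasserstein distances, integral probability metrics and relative-error metrics. The model is learnable if and only if a number $\om_n$, which measures the effect of randomly swapping labels at $n$ fixed inputs, tends to zero. The minimax risk $\sM_n$ satisfies $\sM_n\ge \om_{2n}/4$ and $\sM_{4n^2}\le 32p^3\om_n$. Integral probability metrics do not need the square in the sample size, but in general the exponent $2$ is optimal: we construct a convex metric with $\om_n=O(\sqrt{\log n/n})$ and $\sM_n\ge n^{-1/4}/20$. We also prove that, for every convex metric, learning the conditional law is no harder in the worst case than estimating the joint law, up to universal constants. Both this comparison and the characterization fail without convexity.
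\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{The learnability problem for correct loss functions}
Let $\Xx$ and $\Yy$ be standard Borel spaces. A learner observes $n$ independent pairs $(x_i,y_i)$ with an unknown law $\mu$ and returns a probabilistic morphism, that is, a Markov kernel $h:\Xx\to\Pp(\Yy)$. Drawing an input from the true marginal $\mu_\Xx$ and labeling it with $h$ produces a joint law $(\Gamma_h)_*\mu_\Xx$. This law equals $\mu$ exactly when $h$ is a regular conditional probability for $\mu$ \cite[Theorem 2.22]{Le}. Hence every metric $d$ on $\Pp(\Xx\times\Yy)$ gives a loss function
\begin{equation}\label{eq:loss}
R^d(h,\mu)=d\big((\Gamma_h)_*\mu_\Xx,\mu\big)
\end{equation}
that is correct in the sense of L\^e \cite[Definition 3.3, Examples 3.4]{Le}. Vapnik's integral equations for conditional probabilities \cite[Chapter 1]{Vapnik} lead to losses of this form.

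For which metrics can \eqref{eq:loss} be made small, uniformly in $\mu$? Minimizing the empirical loss does not settle the question. A kernel that reproduces the sample has empirical loss zero, whatever it does at other inputs. Nor is it enough to disintegrate a good estimate of $\mu$, because the resulting kernel will be applied to the true marginal, which may be singular to the estimated one.

We answer the question for all convex metrics. We make no assumption on the smoothness of the conditional law, on the marginal, or on the size of $\Yy$.

\subsection{Previous works}

1. L\^e \cite[Theorem 6.5, Corollary 6.15]{Le} proved learnability for kernel mean embedding distances on compact subsets of Euclidean spaces; see also \cite{LMPT}. The uniform statement requires a weakly compact family of laws with fully supported marginals and uniformly Lipschitz conditionals. The proof uses Vapnik--Stefanyuk regularization, which is developed further in \cite{Le26}. In \cite[Section 7]{Le} she proposes relaxing the support condition and points to the dependence of learnability on the geometry of the model and on the kernel.

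2. For binary labels and an integral probability metric, \eqref{eq:loss} is the error of multiaccuracy, or of no-access outcome indistinguishability \cite{HKRR,DKRRY21}. Hu, Peale and Reingold \cite{HPR} characterized its distribution-free sample complexity by the fat-shattering dimension, up to powers of the accuracy. Theirs is the closest earlier characterization. Casacuberta et al.\ \cite{CGKRST} proved an equivalence with agnostic learning for binary labels and a fixed marginal. Non-binary labels are studied in \cite{DKRRY22}, and Farina and Perdomo \cite{FP} obtain the rate $n^{-1/2}$, even online, for tests from reproducing kernel Hilbert spaces. These works compare expectations of tests through their differences. A general convex metric is not a function of the difference of its arguments.

3. Distances between joint laws are used to train and evaluate conditional generators \cite{LZJH,HLZ}. Minimax rates for distances between the conditional laws themselves are known under smoothness assumptions; see, e.g., \cite{PMK}.

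4. We borrow several ideas. Solving a finite problem that contains the test point goes back to transduction \cite{Vapnik} and the one-inclusion algorithm \cite{HLW}. The replica--surrogate matching of \cite{HKM} uses it to control an output distribution. Averaging over subsamples is bagging \cite{Breiman}; see \cite{Montasser} for a recent leave-one-out analysis. The example in Section \ref{sec:gap} uses replicated secret sharing \cite{ISN} and tests that behave like partial concepts \cite{AHHM}. Its analysis is a randomized compression argument in the spirit of \cite{LW,KNR}.

\subsection{Main contributions}
Let $d$ be a $p$-convex metric (Definition \ref{def:convex}). Let $\sM_n$ be the minimax $L^p$ risk for \eqref{eq:loss} over all laws, with all kernels allowed as outputs. Let $\om_n$ be the swap modulus (Definition \ref{def:swap}).

1. Characterization of Learnability: The model is learnable if and only if $\om_n\to0$. Moreover, $\sM_n\ge\om_{2n}/4$ and $\sM_{4n^2}\le32p^3\om_n$ (Theorem \ref{thm:main}).

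2. Necessity of the Square: There is a bounded $2$-convex metric on a countable space with $\om_n=O(\sqrt{\log n/n})$ and $\sM_n\ge n^{-1/4}/20$, even for learners that know the marginal (Theorem \ref{thm:gap}). For integral probability metrics, in contrast, $\sM_n\asymp\om_n$ (Corollary \ref{cor:ipm}). Thus the lower bound of Theorem \ref{thm:main} is attained up to a constant and the upper bound up to a factor $\sqrt{\log n}$.

3. Comparison with Unsupervised Learning: If $\sU_n$ is the minimax risk of estimating an arbitrary joint law in the same convex metric, then $\sM_{6n}\le16\,\sU_n$ (Theorem \ref{thm:compare}). One consequence is that L\^e's model with Lipschitz kernels is learnable over all laws (Corollary \ref{cor:lip}).

4. Limits of the Hypotheses: The characterization and the comparison fail for a non-convex metric that generates the weak topology. The comparison also fails on restricted families of laws (Theorem \ref{thm:counter}).

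\subsection{Organization of this article}
Section \ref{sec:convex} introduces convex metrics and the swap modulus. Section \ref{sec:char} proves the characterization, and Section \ref{sec:gap} the quadratic gap. Section \ref{sec:compare} contains the comparison theorem and its applications. Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:discuss} discusses the results.

\section{Convex metrics and the swap modulus}\label{sec:convex}
In this section we define the metrics under study and the quantity that governs their learnability.

\subsection{Notation, conventions, and preliminaries}\

$\bullet$ $\Xx$ and $\Yy$ are nonempty standard Borel spaces and $\Zz=\Xx\times\Yy$. We write $[n]=\{1,\dots,n\}$ and $\mu(f)=\int f\,d\mu$. The empirical measure of a sample $S$ is $\mu_S$. The symbol $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\avg$ is a uniform average over a finite set.

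$\bullet$ $\Probm(\Xx,\Yy)$ is the set of universally measurable maps $\Xx\to\Pp(\Yy)$. This is the convention of \cite{Le} when $\Xx$ carries its universal $\sigma$-algebra. We abbreviate $(\Gamma_h)_*\rho$ to $\rho\otimes h$.

$\bullet$ We identify a label with its Dirac measure. For $x\in\Xx^k$ and $q\in\Pp(\Yy)^k$ we put
$$[x,q]=\frac1k\sum_{i=1}^k\delta_{x_i}\otimes q_i,\qquad h(x)=(h(x_1),\dots,h(x_k)).$$

$\bullet$ $\sigma$ is a vector of independent uniform signs. Given two vectors $q^+,q^-$, the vector $q^\sigma$ has entries $q_i^{\sigma_i}$.

$\bullet$ A learning algorithm $A$ maps samples to $\Probm(\Xx,\Yy)$. It is \emph{measurable} if $(S,x)\mapsto A(S)(x)$ is universally measurable. All algorithms that we construct are measurable. Our lower bounds use finitely supported laws, so they apply to all algorithms.

$\bullet$ We use the following selection theorem \cite[Proposition 7.50]{BS}. If $V,W$ are nonempty standard Borel spaces, $\phi:W\times V\to[0,\infty]$ is Borel and $c>0$, then there is a universally measurable $u:W\to V$ with $\phi(w,u(w))\le\inf_v\phi(w,v)+c$ for all $w$. We call $u$ a \emph{measurable $c$-minimizer}. Universal measurability is preserved by composition and by integration against kernels \cite[Section 7.7]{BS}.

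\subsection{Convex metrics}

\begin{definition}\label{def:convex}
Let $1\le p<\infty$. A pseudometric $d:\Pp(\Zz)^2\to[0,\infty]$ is a \emph{$p$-convex metric} if there are countably many pairs $(f_j,g_j)$ of bounded Borel functions such that
$$d(\nu,\mu)^p=\sup_j\big(\nu(f_j)-\mu(g_j)\big)\quad\text{for all }\nu,\mu\in\Pp(\Zz).$$
\end{definition}

Such a $d$ is Borel, and any random probability measures $\nu,\mu$ satisfy
\begin{equation}\label{eq:jensen}
d(\E\nu,\E\mu)^p\le\E\,d(\nu,\mu)^p .
\end{equation}
A $p$-convex metric is $r$-convex for every $r\ge p$, because $t^{r/p}$ is a countable supremum of nondecreasing affine functions on $[0,\infty]$. If $\Zz$ is Polish, every pseudometric whose $p$-th power is jointly convex and weakly lower semicontinuous is $p$-convex, by the Hahn--Banach theorem and the Lindel\"of property.

\begin{examples}\label{ex:metrics}
(1) For a countable family $\Ff$ of bounded Borel functions, the \emph{integral probability metric} $d_\Ff(\nu,\mu)=\sup_{f\in\Ff}|\nu(f)-\mu(f)|$ is $1$-convex. Examples are the uniform distance between distribution functions, and the mean embedding distance of a bounded measurable kernel with separable Hilbert space.

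(2) On a compact metric space the Wasserstein distance $W_p$ is $p$-convex, by Kantorovich duality.

(3) For a countable family $\Ff$ of bounded nonnegative Borel functions, the \emph{relative-error metric} $\sup_{g\in\Ff}|\sqrt{\nu(g)}-\sqrt{\mu(g)}|$ is $2$-convex, since
$$(\sqrt a-\sqrt b)^2=\sup_{t\in\Q,\,t>0}\big((1-t)a+(1-1/t)b\big).$$
It demands smaller absolute errors on rare events.
\end{examples}

Fix $d$ and $p$. The supervised and unsupervised minimax risks are
$$\sM_n=\inf_A\sup_{\mu\in\Pp(\Zz)}\|R^d(A(S),\mu)\|_p,\qquad
\sU_n=\inf_{\hat\mu}\sup_{\mu\in\Pp(\Zz)}\|d(\hat\mu(S),\mu)\|_p .$$
Here $S\sim\mu^n$, $A$ ranges over measurable algorithms, and $\hat\mu$ over universally measurable maps $\Zz^n\to\Pp(\Zz)$. Both sequences are nonincreasing.

Regular conditional probabilities exist, so $\inf_hR^d(h,\mu)=0$. Thus the model
\begin{equation}\label{eq:model}
\big(\Xx,\Yy,\Probm(\Xx,\Yy),R^d,\Pp(\Xx\times\Yy)\big)
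\end{equation}
is \emph{learnable} in the sense of \cite[Section 3.3]{Le} if some algorithm $A$, measurable or not, satisfies
$$\lim_{n\to\infty}\,\inf_\mu\,(\mu^n)_*\{S:R^d(A(S),\mu)\le\eps\}=1\quad\text{for every }\eps>0 .$$
Here $(\mu^n)_*$ is inner measure.

\subsection{The swap modulus}

\begin{definition}\label{def:swap}
The \emph{swap modulus} of $d$ is
$$\om_k=\sup_{x\in\Xx^k,\ y^+,y^-\in\Yy^k}\big\|d([x,y^\sigma],[x,y^{-\sigma}])\big\|_p .$$
\end{definition}

In words, each of $k$ inputs carries two labels, and a coin decides which label goes to which of two data sets. Inputs may repeat. For an integral probability metric and $p=1$, this is the worst-case Rademacher average of the differences $f(x,y^+)-f(x,y^-)$.

\begin{lemma}\label{lem:swap}
Let $d$ be $p$-convex and $x\in\Xx^k$.

(1) For $q^+,q^-\in\Pp(\Yy)^k$ we have $\|d([x,q^\sigma],[x,q^{-\sigma}])\|_p\le\om_k$.

(2) If $q_1,\dots,q_k$ are independent random elements of $\Pp(\Yy)$, then $\|d([x,q],[x,\E q])\|_p\le\om_k$.

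(3) For all $\rho,h,h'$ we have $d(\rho\otimes h,\rho\otimes h')\le\om_1$.

(4) The sequence $\om_k$ is nonincreasing, and $\om_k\le2pj\,\om_{jk}$ for all integers $j,k\ge1$.
\end{lemma}

\begin{proof}
(1) Draw labels $y_i^\pm\sim q_i^\pm$ independently of $\sigma$ and apply \eqref{eq:jensen}.

(2) Let $q'$ be an independent copy of $q$. By \eqref{eq:jensen}, the left side is at most $\|d([x,q],[x,q'])\|_p$. Exchanging $q_i$ and $q'_i$ whenever $\sigma_i=-1$ preserves the joint law. Now condition on $q,q'$ and use (1).

(3) Draw $t\sim\rho$, $y\sim h(t)$ and $y'\sim h'(t)$. Apply \eqref{eq:jensen} to $\delta_{(t,y)}$ and $\delta_{(t,y')}$.

(4) For $l\le k$, the measure $[x,y^\sigma]$ is the average of the corresponding measures on all $l$-element sets of indices. Hence $\om_k\le\om_l$ by \eqref{eq:jensen}.

For the second claim we may assume $\om_{jk}<\infty$. Changing one label among $jk$ points moves the empirical measure by at most $\om_{jk}$. Changing all labels in turn shows $\om_1\le jk\,\om_{jk}$, so the distances below are finite by (3). Put
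$$\lambda_\sigma=[x,y^\sigma],\qquad\bar\lambda=\E\lambda_\sigma,\qquad\gamma_\sigma=\tfrac1j\lambda_\sigma+(1-\tfrac1j)\bar\lambda .$$
Apply (2) to $j$ copies of $x$, with the labels $y^\sigma$ on the first copy and their means on the others. This gives $\|d(\gamma_\sigma,\bar\lambda)\|_p\le\om_{jk}$. By \eqref{eq:jensen},
$$d(\lambda_\sigma,\gamma_\sigma)\le(1-\tfrac1j)^{1/p}d(\lambda_\sigma,\bar\lambda)\le(1-\tfrac1{pj})\,d(\lambda_\sigma,\bar\lambda).$$
The triangle inequality yields $d(\lambda_\sigma,\bar\lambda)\le pj\,d(\gamma_\sigma,\bar\lambda)$. Adding the same bound for $-\sigma$ completes the proof.
\end{proof}

\section{A characterization of learnability}\label{sec:char}
In this section we show that the swap modulus decides learnability for every convex metric.

\subsection{Statement of the result}

\begin{theorem}\label{thm:main}
Let $\Xx,\Yy$ be standard Borel spaces and let $d$ be a $p$-convex metric. For every $n\ge1$,
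\begin{equation}\label{eq:main}
\sM_n\ge\tfrac14\,\om_{2n}\qquad\text{and}\qquad\sM_{4n^2}\le32p^3\,\om_n .
\end{equation}
The model \eqref{eq:model} is learnable if and only if $\om_n\to0$. In that case it is learnable by a measurable algorithm.
\end{theorem}

\begin{remark}\label{rem:idea}
The condition $\om_n\to0$ concerns only measures with the same marginal. It does not imply that $\mu_S$ approaches $\mu$ (see Remark \ref{rem:gap}). So the algorithm cannot use $\mu_S$ as a target when it labels new inputs. Instead it pads both sides of the comparison with its current hypothesis, which makes the marginals equal. The padding cannot be subtracted afterwards, since $d$ need not come from a norm. We remove it by iterating a contraction.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
The lower bound is a no-free-lunch argument and needs no convexity.

\begin{proposition}\label{prop:lower}
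Let $d$ be any pseudometric and $A$ any algorithm. Suppose that $\|R^d(A(S),\mu)\|_p\le r$ for every finitely supported $\mu$, where $S\sim\mu^n$. Then $\om_{2n}\le4r$.
\end{proposition}

\begin{proof}
Fix $x\in\Xx^{2n}$ and $y^\pm\in\Yy^{2n}$. The measures $\lambda_\sigma=[x,y^\sigma]$ have a common marginal $\rho$. Generate $S\sim\lambda_\sigma^n$ by drawing $n$ uniform indices from $[2n]$, and choose $T$ uniformly among the $n$-element sets that contain these indices. Then $T$ is a uniform $n$-element set independent of $\sigma$.

Let $\sigma^T$ equal $\sigma$ on $T$ and $-\sigma$ elsewhere. Replacing $\sigma$ by $\sigma^T$ changes neither $S$ nor the joint law of the signs and indices. The triangle inequality through $\rho\otimes A(S)$ therefore gives $\|d(\lambda_\sigma,\lambda_{\sigma^T})\|_p\le2r$. The pair $(\sigma^T,T^c)$ has the same law as $(\sigma,T)$, and $(\sigma^T)^{T^c}=-\sigma$. Hence $\|d(\lambda_{\sigma^T},\lambda_{-\sigma})\|_p\le2r$ as well. Add the two bounds.
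\end{proof}

The next proposition describes one round of the algorithm.

\begin{proposition}\label{prop:round}
Let $d$ be $p$-convex, $k\ge1$ and $c>0$. There is a procedure that takes a kernel $b$ and a sample of size $2k^2$ and returns a kernel $b'$ such that, for every $\mu$,
$$\|R^d(b',\mu)\|_p\le2^{-1/p}R^d(b,\mu)+2\om_k+c .$$
The value $b'(t)$ is a universally measurable function of $t$, the sample, and the values of $b$ at $t$ and at the sampled inputs.
\end{proposition}

\begin{proof}
Let $\rho=\mu_\Xx$. Split the sample into $k$ blocks. A block $B$ consists of $2k$ pairs $(x_i,y_i)$, $(x'_i,y'_i)$, $i\in[k]$. For $v\in\Yy^k$ put
$$P=\tfrac12[x,y]+\tfrac12[x',b(x')],\qquad Q_v=\tfrac12[x,b(x)]+\tfrac12[x',v].$$
Let $u\in\Yy^k$ be a measurable $c$-minimizer of $v\mapsto d(Q_v,P)$, with parameters $x,y,x',b(x),b(x')$. It does not use $y'$. For $t\in\Xx$, let $u_i(t)$ be its $i$-th entry after $x'_i$ and $b(x'_i)$ have been replaced by $t$ and $b(t)$. Define
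$$h_B(t)=\frac1k\sum_{i=1}^k\delta_{u_i(t)},\qquad h=\avg_B h_B,\qquad b'=\frac{b+h}2 .$$
For the analysis let $\bar h(t)=\E h_B(t)$.

\emph{Step 1: the true labels are a good choice of $v$.} Exchanging $(x_i,y_i)$ and $(x'_i,y'_i)$ whenever $\sigma_i=-1$ preserves the law of a block. Set
$$q^+=b(x),\qquad q^-=y,\qquad r^+=y',\qquad r^-=b(x').$$
The exchange turns the pair $(Q_{y'},P)$ into
$$\Big(\tfrac12[x,q^\sigma]+\tfrac12[x',r^\sigma],\ \ \tfrac12[x,q^{-\sigma}]+\tfrac12[x',r^{-\sigma}]\Big).$$
Apply \eqref{eq:jensen} to separate the two halves, and Lemma \ref{lem:swap}(1) to each. We get $\|d(Q_{y'},P)\|_p\le\om_k$, and consequently $\|d(Q_u,P)\|_p\le\om_k+c$.

\emph{Step 2: the bias.} Each $x'_i$ has law $\rho$ and is independent of $x$, $y$ and the other entries of $x'$. Hence $\E[x',u]=\rho\otimes\bar h$. Applying \eqref{eq:jensen} to $(Q_u,P)$ gives
\begin{equation}\label{eq:bias}
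d\Big(\rho\otimes\frac{b+\bar h}2,\ \frac{\rho\otimes b+\mu}2\Big)\le\om_k+c .
\end{equation}

\emph{Step 3: the fluctuation.} For fixed $t$, the $k$ measures $h_B(t)$ are independent with mean $\bar h(t)$. By \eqref{eq:jensen} and Lemma \ref{lem:swap}(2), applied to the inputs $(t,\dots,t)$,
\begin{equation}\label{eq:var}
\E\,d\Big(\rho\otimes b',\rho\otimes\frac{b+\bar h}2\Big)^p\le\int\E\,d\big(\delta_t\otimes h(t),\delta_t\otimes\bar h(t)\big)^p\,d\rho(t)\le\om_k^p .
\end{equation}

\emph{Step 4: the contraction.} By \eqref{eq:jensen},
$$d\big(\tfrac12(\rho\otimes b+\mu),\mu\big)\le2^{-1/p}R^d(b,\mu).$$
Together with \eqref{eq:bias} and \eqref{eq:var}, this proves the proposition.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
The first inequality in \eqref{eq:main} follows from Proposition \ref{prop:lower}. For the second, start from a constant kernel, whose loss is at most $\om_1$. For $j=n,n-1,\dots,1$, apply Proposition \ref{prop:round} to fresh data with $k=k_j=\lfloor n/j\rfloor$. This measurable algorithm uses at most $2n^2\sum_jj^{-2}\le4n^2$ observations.

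Put $\theta=2^{-1/p}\le1-1/(2p)$. Conditioning on the earlier rounds and using Minkowski's inequality, we bound the $L^p$ norm of the final loss by
$$\theta^n\om_1+\sum_{j=1}^n\theta^{j-1}(2\om_{k_j}+c).$$
Since $2jk_j\ge n$, Lemma \ref{lem:swap}(4) gives $\om_{k_j}\le4pj\,\om_n$. It also gives $\om_1\le2pn\,\om_n$. The bound is therefore at most
$$8p\,\om_n\sum_{j=1}^{n+1}j\theta^{j-1}+\frac c{1-\theta}\le\frac{8p\,\om_n}{(1-\theta)^2}+2pc\le32p^3\om_n+2pc .$$
Letting $c\to0$ proves \eqref{eq:main}. If $\om_n\to0$, then $\sM_n\to0$, and Markov's inequality gives learnability by a measurable algorithm.

Conversely, let $A$ witness learnability. We first show that $\om_1<\infty$. Choose $n$ such that, for every $\mu$, the loss is at most $1$ with inner probability at least $3/4$. Given $t\in\Xx$ and $y,y'\in\Yy$, put
$$\mu_j=\big(1-\tfrac j{3n}\big)\delta_{(t,y)}+\tfrac j{3n}\,\delta_{(t,y')},\qquad0\le j\le3n .$$
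The probabilities of an event under $\mu_j^n$ and $\mu_{j+1}^n$ differ by at most $1/3$. So some sample gives loss at most $1$ for both laws. Their marginals agree, hence $d(\mu_j,\mu_{j+1})\le2$. It follows that $\om_1\le6n$.

By Lemma \ref{lem:swap}(3) the loss is bounded. Hence its $L^p$ norm tends to zero uniformly over finitely supported laws. Proposition \ref{prop:lower} and monotonicity give $\om_n\to0$.
\end{proof}

\section{The quadratic gap}\label{sec:gap}
The algorithm above uses blocks of size about $k$ to reduce the bias and $k$ blocks to reduce the fluctuation. In this section we show that, in general, every algorithm must pay essentially this product.

\subsection{Statement of the result}

\begin{theorem}\label{thm:gap}
There are countable discrete spaces $\Xx,\Yy$ and a bounded $2$-convex metric, which generates the weak topology on $\Pp(\Zz)$, such that with $p=2$ and for all $n\ge2$,
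$$\om_n\le C\sqrt{\frac{\log n}n}\qquad\text{and}\qquad\frac1{20}\,n^{-1/4}\le\sM_n\le C\,n^{-1/4}\sqrt{\log n}.$$
Here $C$ is an absolute constant. The lower bound also holds for algorithms that are given $\mu_\Xx$.
\end{theorem}

\subsection{Construction of the metric}
For $s\in\{2,4,8,\dots\}$, let $\Xx_s$ be a set of $s^3$ points. Let $\Yy_s$ be the set of all tables $y=(y_T)_{T\subset\Xx_s}$ of bits, one bit for each subset of $\Xx_s$. Let $\Xx$ and $\Yy$ be the disjoint unions of these sets. For $V\subset\Xx_s$ and $y,y'\in\Yy_s$ write
$$y\equiv_Vy'\quad\text{if}\quad y_T=y'_T\text{ for all }T\supset V .$$
This is an equivalence relation, and it becomes coarser as $V$ grows.

Let $\pi$ be a uniformly random ordering of $\Xx_s$ and put $U_t=\{\pi_1,\dots,\pi_t\}$. Let $\tau$ be uniform on $\{0,\dots,s^2-1\}$ and independent of $\pi$. For $\xi\in\Yy_s$ and $D\subset\Xx_s$ with $|D|\le s^2$, define
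$$f_{\xi,D}(x,y)=\P_{\pi,\tau}\big(y\equiv_{(U_\tau\setminus D)\cup\{x\}}\xi\big)\qquad\text{for }x\in\Xx_s\setminus D,\ y\in\Yy_s ,$$
and $f_{\xi,D}=0$ on the rest of $\Zz$. On all of $\Zz$ put
$$g_{\xi,D}(x,y)=\frac{1+f_{\xi,D}(x,y)}s+1_D(x).$$
Finally, set
$$d_s(\nu,\mu)=\max_{\xi,D}\Big|\sqrt{\nu(g_{\xi,D})}-\sqrt{\mu(g_{\xi,D})}\Big|,\qquad d(\nu,\mu)=\max\Big\{\sup_sd_s(\nu,\mu),\ \|\nu-\mu\|_{\ell^2}\Big\}.$$
By Examples \ref{ex:metrics}, $d$ is $2$-convex. Since $0\le g_{\xi,D}\le2$, it is bounded and $d_s(\nu,\mu)^2\le2\|\nu-\mu\|_{\ell^1}$. For probability measures on a countable discrete space, weak, $\ell^1$ and $\ell^2$ convergence coincide. So $d$ generates the weak topology.

The bit $\xi_T$ should be viewed as a secret known to the members of $T$. The test $g_{\xi,D}$ detects an error in the secret known to everyone outside $D$. The term $1_D$ weakens the test on data sets that have many inputs in $D$.

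\subsection{Proof of Theorem \ref{thm:gap}}

\begin{lemma}\label{lem:hard}
For every $n$ and every algorithm, even one that is given $\mu_\Xx$, some finitely supported $\mu$ satisfies $\E R^d(A(S),\mu)\ge n^{-1/4}/20$.
\end{lemma}

\begin{proof}
Choose $s$ with $\sqrt n\le s\le2\sqrt n$. For $\xi\in\Yy_s$ and $x\in\Xx_s$, let $\xi^x$ be the table with $\xi^x_T=\xi_T$ if $x\in T$ and $\xi^x_T=0$ otherwise. Let $\mu_\xi$ be uniform on $\{(x,\xi^x):x\in\Xx_s\}$. All these laws have the same marginal.

Draw $\xi$ uniformly and $S\sim\mu_\xi^n$. Let $D$ be the set of sampled inputs, and obtain $\xi'$ from $\xi$ by flipping the bit indexed by $\Xx_s\setminus D$. This flip preserves the sample and the joint law of the table and the inputs.

For $x\in\Xx_s\setminus D$ we have $f_{\xi,D}(x,\xi^x)=1$. We also have $f_{\xi,D}(x,(\xi')^x)=0$, because $\Xx_s\setminus D$ always contains $(U_\tau\setminus D)\cup\{x\}$. The set $D$ has marginal mass at most $1/s\le1/2$. So the integrals of $g_{\xi,D}$ under $\mu_\xi$ and $\mu_{\xi'}$ differ by at least $1/(2s)$, and both are at most $3/s$. Hence
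$$d(\mu_\xi,\mu_{\xi'})\ge\frac1{4\sqrt{3s}} .$$
By the triangle inequality, the expected loss averaged over $\xi$ is at least $1/(8\sqrt{3s})\ge n^{-1/4}/(8\sqrt6)$.
\end{proof}

We turn to the swap modulus. Fix $m\ge2$, inputs $x_1,\dots,x_m$ and labels $y^\pm\in\Yy^m$, and put $\lambda_\sigma=[x,y^\sigma]$. For $a=(i,\pm)\in\Ii:=[m]\times\{+,-\}$ write $x_a=x_i$ and $y_a=y_i^\pm$. Let $\Ii_s$ be the set of those $a$ with $(x_a,y_a)\in\Xx_s\times\Yy_s$. For $V\subset\Xx_s$ and $J\subset\Ii_s$ define
$$G(V,J)=\big\{a\in\Ii_s:\ \text{some }e\in J\text{ has }x_e\in V\cup\{x_a\}\text{ and }y_e\equiv_{V\cup\{x_a\}}y_a\big\}.$$
Given a test $(\xi,D)$ at level $s$, put $V_t=U_t\setminus D$ and
$$C_t=\big\{a\in\Ii_s:\ x_a\notin D,\ y_a\equiv_{V_t\cup\{x_a\}}\xi\big\}.$$
Then $f_{\xi,D}(x_a,y_a)=\P_{\pi,\tau}(a\in C_\tau)$. The next lemma says that, in describing $C_\tau$, the table $\xi$ can be replaced by about $s$ of the labeled points.

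\begin{lemma}\label{lem:compress}
For every $(\xi,D)$ there are sets $J_t\subset\Ii_s$, depending on $\pi$, such that
$$C_t=G(V_t,J_t)\setminus\{a:x_a\in D\}\qquad\text{and}\qquad\E_{\pi,\tau}|J_\tau|\le s+1 .$$
\end{lemma}

\begin{proof}
Let $a\in\Ii_s$ with $x_a\notin D$, and let $e\in C_t$ satisfy $x_e\in V_t\cup\{x_a\}$. Then $y_e\equiv_{V_t\cup\{x_a\}}\xi$. Hence $a\in C_t$ if and only if $y_e\equiv_{V_t\cup\{x_a\}}y_a$. So the required identity holds for any $J_t\subset C_t$ that contains such an $e$ for each $a\in C_t$.

Call $t$ \emph{anchored} if some $e\in C_t$ has $x_e\in V_t$. In that case take $J_t=\{e\}$. Otherwise let $J_t$ contain one element of $C_t$ for each distinct input that occurs in $C_t$.

The sets $C_t$ and $V_t$ increase with $t$, so every time after an anchored time is anchored. If $t$ is not anchored, the $|J_t|$ inputs that occur in $C_t$ lie outside $D\cup U_t$. Given $\pi_1,\dots,\pi_t$, the point $\pi_{t+1}$ is one of them with probability at least $|J_t|/s^3$, and then $t+1$ is anchored. There is at most one first anchored time, so
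$$\sum_{t<s^2}\E\big(|J_t|\,1_{\{t\text{ not anchored}\}}\big)\le s^3 .$$
Divide by $s^2$ and add $1$ for the anchored times.
\end{proof}

\begin{lemma}\label{lem:easy}
For $m\ge2$ we have $\om_m^2\le6\big(1+\log(m^3+2m)\big)/m$.
\end{lemma}

\begin{proof}
For a function $\phi$ on $\Ii$ put
$$L_\sigma(\phi)=\frac1m\sum_{i=1}^m\sigma_i\big(\phi(i,+)-\phi(i,-)\big).$$
We regard subsets of $\Ii$ and functions on $\Zz$ as functions on $\Ii$. Consider a test $g=g_{\xi,D}$ at level $s$, and let $\beta$ be the fraction of $i\in[m]$ with $x_i\in D$. The numbers $\lambda_{\pm\sigma}(g)$ are both at least $1/s+\beta$, and they differ by $L_\sigma(f_{\xi,D})/s$. Hence
\begin{equation}\label{eq:ratio}
\Big(\sqrt{\lambda_\sigma(g)}-\sqrt{\lambda_{-\sigma}(g)}\Big)^2\le\frac{L_\sigma(f_{\xi,D})^2}{4(s+\beta s^2)} .
\end{equation}
For $s\ge m$ this is at most $1/(4m)$. From now on let $s<m$, and put $N=m^3+2m$.

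\emph{Step 1: a maximal inequality.} Fix $U\subset\Xx_s$. We say that a pair $W\subset\Xx_s$, $J\subset\Ii_s$ \emph{describes} the two sets
$$G(U\setminus W,J)\qquad\text{and}\qquad G(U\setminus W,J)\cap\{a:x_a\in W\}$$
with \emph{length} $\ell=|W|+|J|+1$. At most $2N^{\ell-1}\le N^\ell$ sets have a description of length $\ell$. For a nonempty $G\subset\Ii$, let $w(G)$ be the fraction of $i\in[m]$ such that $(i,+)$ or $(i,-)$ lies in $G$. Hoeffding's inequality gives
$$\P_\sigma\big(mL_\sigma(G)^2>r\,w(G)\big)\le2e^{-r/2}.$$
Let $\Theta_{s,U}$ be the maximum of $mL_\sigma(G)^2/(\ell\,w(G))$ over all descriptions of nonempty sets $G$, or zero if there are none. For $r\ge0$,
$$\P_\sigma(\Theta_{s,U}>4\log N+r)\le2\sum_{\ell\ge1}\big(e^{-r/2}/N\big)^\ell\le4e^{-r/2}/N .$$
Thus $\E_\sigma(\Theta_{s,U}-4\log N)_+\le8/N$. By Jensen's inequality, the same bound holds for $\Theta_s:=\E_{\pi,\tau}\Theta_{s,U_\tau}$. Therefore
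\begin{equation}\label{eq:theta}
\E_\sigma\max_{s<m}\Theta_s\le4\log N+8m/N\le4\log N+2 .
\end{equation}
Note that $\Theta_s$ does not depend on the test $(\xi,D)$.

\emph{Step 2: all tests at once.} By Lemma \ref{lem:compress}, $1_{C_\tau}=1_{G_1}-1_{G_2}$, where
$$G_1=G(V_\tau,J_\tau),\qquad G_2=G_1\cap\{a:x_a\in D\}.$$
Take $U=U_\tau$. The pair $(U\cap D,J_\tau)$ describes $G_1$, with a length that we call $\ell_1$. The pair $(D,J_\tau)$ describes $G_2$, with length $\ell_2$. Moreover $w(G_1)\le1$ and $w(G_2)\le\beta$. Hence
$$\sqrt m\,|L_\sigma(C_\tau)|\le\sqrt{2\,\Theta_{s,U_\tau}(\ell_1+\beta\ell_2)} .$$
We have $\E|U_\tau\cap D|\le s^2\cdot s^2/s^3=s$. So Lemma \ref{lem:compress} gives $\E\ell_1\le2s+2\le3s$ and $\E\ell_2\le s^2+s+2\le3s^2$. Averaging over $(\pi,\tau)$ and using the Cauchy--Schwarz inequality, we obtain
$$mL_\sigma(f_{\xi,D})^2\le6\,\Theta_s\,(s+\beta s^2)$$
for every $\sigma$ and every $(\xi,D)$. By \eqref{eq:ratio}, $d_s(\lambda_\sigma,\lambda_{-\sigma})^2\le3\Theta_s/(2m)$.

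Finally, $\E\|\lambda_\sigma-\lambda_{-\sigma}\|_{\ell^2}^2\le2/m$. With \eqref{eq:theta} this gives
$$\E\,d(\lambda_\sigma,\lambda_{-\sigma})^2\le\frac{3(4\log N+2)}{2m}+\frac1{4m}+\frac2m\le\frac{6(1+\log N)}m .\qedhere$$
\end{proof}

Lemmas \ref{lem:hard} and \ref{lem:easy} give the lower bound on $\sM_n$ and the bound on $\om_n$. The upper bound on $\sM_n$ follows from Theorem \ref{thm:main}. This completes the proof of Theorem \ref{thm:gap}.

\begin{remark}\label{rem:gap}
In this learnable model the empirical measure does not converge uniformly. For a sample of size $n\le s^2$ from $\mu_\xi$, with set of inputs $D$, the test $g_{\xi,D}$ gives $d(\mu_S,\mu_\xi)\ge1-\sqrt{3/s}$.
\end{remark}

\section{Comparison with unsupervised learning and applications}\label{sec:compare}
In this section we show that the square disappears when $\om_n$ is replaced by the risk of estimating the joint law.

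\subsection{Statement of the result}

\begin{theorem}\label{thm:compare}
Let $\Xx,\Yy$ be standard Borel spaces and let $d$ be a $p$-convex metric. Then $\sM_{6n}\le16\,\sU_n$ for every $n\ge1$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:compare}}
For $\rho\in\Pp(\Xx)$, let $\eps_k(\rho)$ be the supremum of $\|d(\mu_S,\mu)\|_p$, where $S\sim\mu^k$, over all $\mu$ with $\mu_\Xx=\rho$. Put $\eps_k=\sup_\rho\eps_k(\rho)$. Drawing labels and using \eqref{eq:jensen}, we get for every fixed kernel $h$
\begin{equation}\label{eq:fixed}
\|d([x,h(x)],\rho\otimes h)\|_p\le\eps_k(\rho),\qquad x\sim\rho^k .
\end{equation}

\begin{proposition}\label{prop:insert}
For every $k\ge1$ and $c>0$ there is a measurable algorithm that uses $3k-1$ observations and satisfies $\|R^d(A(S),\mu)\|_p\le4\eps_k(\mu_\Xx)+c$ for every $\mu$.
\end{proposition}

\begin{proof}
For $x\in\Xx^k$ and $T\in\Zz^k$, let $u(x,T)\in\Pp(\Yy)^k$ be a measurable $c$-minimizer of $q\mapsto d([x,q],\mu_T)$. We may assume that permuting $x$ permutes the entries of $u$ in the same way. Indeed, the set of $c$-minimizers is convex, so we can average over all permutations.

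Let $T$ consist of the first $k$ observations, and let $x_1,\dots,x_{2k-1}$ be the remaining inputs. Below, $I$ and $J$ range over the subsets of $[2k-1]$ of sizes $k-1$ and $k$, respectively. Define
$$h_I(t)=u_k((x_I,t),T),\qquad A(S)=\avg_Ih_I .$$
Put $\rho=\mu_\Xx$, $\eps=\eps_k(\rho)$, and
$$\nu_I=[x_{I^c},h_I(x_{I^c})],\qquad\lambda_J=[x_J,u(x_J,T)].$$
If $i\notin I$ and $J=I\cup\{i\}$, then $h_I(x_i)$ is the entry of $u(x_J,T)$ that belongs to $i$. Counting the pairs $(I,i)$ in two ways gives
\begin{equation}\label{eq:double}
\avg_I\nu_I=\avg_J\lambda_J .
\end{equation}

The kernel $h_I$ is independent of the $k$ inputs $x_{I^c}$. By \eqref{eq:jensen} and \eqref{eq:fixed},
\begin{equation}\label{eq:held}
\Big\|d\Big(\rho\otimes A(S),\avg_I\nu_I\Big)\Big\|_p\le\eps .
\end{equation}
Let $h^*$ be a regular conditional probability for $\mu$. By the choice of $u$,
$$d(\lambda_J,\mu)\le d([x_J,h^*(x_J)],\mu)+2d(\mu_T,\mu)+c .$$
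Hence $\|d(\lambda_J,\mu)\|_p\le3\eps+c$. By \eqref{eq:jensen}, the same bound holds for $\avg_J\lambda_J$. Combine it with \eqref{eq:double} and \eqref{eq:held}.
\end{proof}

Estimating the joint law is the special case of our problem in which the input space is a point and the label space is $\Zz$. Let $\tilde\om_k$ be the swap modulus of that problem. Lemma \ref{lem:swap}(2) gives $\eps_k\le\tilde\om_k$, and Proposition \ref{prop:lower} gives $\tilde\om_{2n}\le4\,\sU_n$. By Proposition \ref{prop:insert}, $\sM_{6n}\le4\eps_{2n}\le16\,\sU_n$. This proves Theorem \ref{thm:compare}.

\subsection{Applications}

\begin{corollary}\label{cor:ipm}
Let $\Ff$ be a countable family of bounded Borel functions, $d=d_\Ff$ and $p=1$. Then $\om_n/8\le\sM_n\le32\,\om_n$ for all $n$.
\end{corollary}

\begin{proof}
Fix $y_0\in\Yy$ and replace each $f\in\Ff$ by $f(x,y)-f(x,y_0)$. This changes neither the loss nor $\om_k$. After the replacement, symmetrization gives $\eps_k\le2\om_k$. Adding an input with two equal labels shows that $k\om_k$ is nondecreasing. For $n\ge2$ take $k=\lfloor(n+1)/3\rfloor\ge n/4$. Then $\sM_n\le8\om_k\le32\,\om_n$ by Proposition \ref{prop:insert}. Also $\sM_1\le\om_1$, and $\sM_n\ge\om_{2n}/4\ge\om_n/8$.
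\end{proof}

\begin{examples}\label{ex:rates}
(1) Let $\Xx=[0,1]^a$, $\Yy=[0,1]^b$ with $b\ge1$, and $d=W_p$ with $a+b>2p$. Then $\sM_n\asymp n^{-1/(a+b)}$, with constants depending on $a,b,p$. The upper bound follows from Proposition \ref{prop:insert} and the estimate $\eps_k\le Ck^{-1/(a+b)}$ of \cite[Theorem 1]{FG}. For the lower bound, take $k$ disjoint pairs of points in a grid of mesh $\eta\asymp k^{-1/(a+b)}$, each pair differing only in the last coordinate. The two swapped measures have disjoint supports in the grid, so $\om_k\ge\eta$.

(2) Let $\Ff$ consist of the indicators of a countable class of Borel subsets of $\Zz$ with VC dimension $v\ge1$. Then $\eps_k\le C\sqrt{(v+p)/k}$ for every $p\ge1$ \cite[Chapters 6 and 13]{BLM}. Apply Proposition \ref{prop:insert} with $p=\max\{1,\log(1/\delta)\}$, and then Markov's inequality. It follows that $O((v+\log(1/\delta))/\eps^2)$ observations give loss at most $\eps$ with probability at least $1-\delta$, whatever $\Yy$ is. With orthants as tests, this applies to Vapnik's equations in the uniform metric on distribution functions.
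\end{examples}

\begin{corollary}\label{cor:lip}
Let $\Xx,\Yy$ be compact subsets of Euclidean spaces. Let $d$ be the mean embedding distance of a continuous positive definite kernel $K$ on $\Zz$, and let $\kappa^2=\max_zK(z,z)>0$. There is a measurable algorithm whose outputs are Lipschitz maps into $\Pp(\Yy)$ with the total variation norm, and which satisfies
$$\sup_{\mu\in\Pp(\Zz)}\E R^d(A(S),\mu)\le9\kappa/\sqrt n\qquad(n\ge2).$$
\end{corollary}

\begin{proof}
With $p=1$ we have $\eps_k\le\kappa/\sqrt k$, so $\sM_n\le8\kappa/\sqrt n$ by Proposition \ref{prop:insert}. Given $\eta>0$, choose a finite Lipschitz partition of unity $(\psi_l)$ on $\Xx$ and points $a_l\in\Xx$ such that $d(\delta_{(x,y)},\delta_{(a_l,y)})\le\eta$ for all $y$ whenever $\psi_l(x)>0$. Replace each sampled input $x$ independently by $a_l$ with probability $\psi_l(x)$. The new sample comes from a law $\mu'$ with $d(\mu,\mu')\le\eta$.

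Learn a kernel $h'$ from the new sample and put $h=\sum_l\psi_l\,h'(a_l)$. Then $h$ is Lipschitz, and $d(\mu_\Xx\otimes h,\mu'_\Xx\otimes h')\le\eta$ by \eqref{eq:jensen}. Hence $R^d(h,\mu)\le R^d(h',\mu')+2\eta$. Taking the expectation of $h$ over the finitely many replacements removes the randomization and does not increase the expected loss. Choose $\eta$ small.
\end{proof}

These outputs belong to the hypothesis space of \cite[Theorem 6.5]{Le}. So that model is learnable without the support, smoothness and compactness conditions on the laws in \cite[Corollary 6.15(1)]{Le}. The conclusion concerns the loss. It does not assert that the kernels converge uniformly, as they do under L\^e's assumptions.

\section{Two counterexamples}\label{sec:counter}
In this section we show that the joint law can be easy to estimate while no algorithm finds a good kernel.

\begin{theorem}\label{thm:counter}
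There are countable discrete spaces $\Xx,\Yy$ and a family $\Pp_0$ of finitely supported laws with the following properties.

(1) There is a bounded metric $d$ that generates the weak topology and satisfies $\E\,d(\mu_S,\mu)\le3/\sqrt n$ for all $\mu\in\Pp(\Zz)$.

(2) There is a bounded integral probability metric $d$ that separates measures and satisfies $\E\,d(\mu_S,\mu)\le1/\sqrt n$ for all $\mu\in\Pp_0$.

In both cases, $\sup_{\mu\in\Pp_0}\E R^d(A(S),\mu)\ge1$ for every $n$ and every algorithm $A$.
\end{theorem}

In case (1), with $p=1$, Proposition \ref{prop:lower} gives $\om_{2n}\le\tilde\om_{2n}\le12/\sqrt n$. So neither Theorem \ref{thm:main} nor Theorem \ref{thm:compare} extends to arbitrary metrics. Case (2) shows that $\eps_k(\mu_\Xx)$ in Proposition \ref{prop:insert} cannot be replaced by the error of the empirical measure under $\mu$ alone.

\begin{proof}
For $r\ge2$ let $\Yy_r=[r^2]^r$ and $\Xx_r=[r]\times[r^2]^r$, and take disjoint unions over $r$. For an $r\times r$ matrix $w$ with entries in $[r^2]$, let $x_i^w$ consist of the index $i$ and the $i$-th row of $w$. Its label is the $i$-th column of $w$. Let $\mu_w$ be uniform on these $r$ labeled points, and let $\Pp_0$ be the family of all $\mu_w$.

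We say that a labeled point $((i,v),y)$ \emph{confirms} an input $(j,v')$ if all of them belong to the same level $r$ and $y_j=v'_i$. Every point in the support of $\mu_w$ confirms every $x_j^w$.

Draw $w$ uniformly and $S\sim\mu_w^n$. Let $I$ be the set of sampled indices, $h=A(S)$ and $\nu=(\mu_w)_\Xx\otimes h$. Condition on the sampled indices, and let $i\ne j$ lie outside $I$. The entry $w_{ji}$ appears neither in $S$ nor in $x_i^w$. Therefore, for $y\sim h(x_i^w)$,
\begin{equation}\label{eq:confirm}
\P\big((x_i^w,y)\text{ confirms }x_j^w\big)\le r^{-2}.
\end{equation}

(1) Let $\Phi(\mu)$ be the probability that the first of two independent draws from $\mu$ confirms the input of the second. Put
$$d(\mu',\mu)=|\Phi(\mu')-\Phi(\mu)|+\|\mu'-\mu\|_{\ell^2}.$$
Since $\Phi$ is $\ell^1$-continuous, $d$ generates the weak topology. The bias of $\Phi(\mu_S)$ is at most $1/n$. Changing one observation changes $\Phi(\mu_S)$ by at most $2/n$, so its variance is at most $1/n$ by the Efron--Stein inequality. Also $\E\|\mu_S-\mu\|_{\ell^2}\le1/\sqrt n$. This gives the bound $3/\sqrt n$.

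On the other hand, $\Phi(\mu_w)=1$, while \eqref{eq:confirm} gives $\E\Phi(\nu)\le(2n+1)/r+r^{-2}$. Let $r\to\infty$.

(2) For a matrix $w$ and any $I\subset[r]$, let $E_{w,I}$ be the set of points $(x_i^w,y)$ with $i\notin I$ that confirm no $x_j^w$ with $j\notin I\cup\{i\}$. Let $\Ff$ consist of the indicators of all these sets and of all singletons. The support of a law in $\Pp_0$ meets $E_{w,I}$ in at most one point, because its points confirm each other's inputs. Hence $d_\Ff(\mu_S,\mu)\le\|\mu_S-\mu\|_{\ell^2}$ for $\mu\in\Pp_0$.

Now let $I$ again be the set of sampled indices. By \eqref{eq:confirm} and a union bound, $\E\,\nu(E_{w,I})\ge1-(n+1)/r$, whereas $\mu_w(E_{w,I})\le1/r$. Let $r\to\infty$.
\end{proof}

\section{Discussion of results}\label{sec:discuss}

(1) For a convex metric, learnability of the full model is decided by finite configurations with fixed inputs. No regularity of the conditional law is needed. Allowing non-measurable algorithms, as the definition by inner measure does, adds no learnable models in this class.

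(2) The swap modulus determines the sample complexity up to a square and a constant change of accuracy, and in general it determines no more. We do not know an intrinsic description of the convex metrics with $\sM_n\asymp\om_n$. Nor do we know whether the logarithm in Theorem \ref{thm:gap} can be removed.

(3) Apart from Corollary \ref{cor:lip}, our algorithms may return arbitrary kernels. We do not characterize learning within a prescribed hypothesis space or over a prescribed family of laws. Theorem \ref{thm:counter}(2) shows that, for the latter problem, uniform convergence of empirical measures on the family is not sufficient.

(4) The results are statistical. To draw one label from the kernel of Proposition \ref{prop:insert}, it suffices to pick one random subsample and solve one convex minimization problem. The cost of that problem depends on $d$ and $\Yy$.

\begin{thebibliography}{99}

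\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman and S. Moran, A theory of PAC learnability of partial concept classes, FOCS 2021.

\bibitem{BS} D. P. Bertsekas and S. E. Shreve, Stochastic Optimal Control: The Discrete-Time Case, Academic Press, 1978.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

\bibitem{Breiman} L. Breiman, Bagging predictors, Machine Learning 24 (1996), 123--140.

\bibitem{CGKRST} S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala, Agnostic learning by imitating, arXiv:2611.05346.

\bibitem{DKRRY21} C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum and G. Yona, Outcome indistinguishability, STOC 2021.

\bibitem{DKRRY22} C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum and G. Yona, Beyond Bernoulli: generating random outcomes that cannot be distinguished from nature, ALT 2022.

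\bibitem{FP} G. Farina and J. C. Perdomo, Defensive generation, arXiv:2602.21390.

\bibitem{FG} N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015), 707--738.

\bibitem{HKM} J. D. Hartline, R. Kleinberg and A. Malekian, Bayesian incentive compatibility via matchings, SODA 2011.

\bibitem{HLW} D. Haussler, N. Littlestone and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, Inform. and Comput. 115 (1994), 248--292.

\bibitem{HKRR} U. H\'ebert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum, Multicalibration: calibration for the (computationally-identifiable) masses, ICML 2018.

\bibitem{HPR} L. Hu, C. Peale and O. Reingold, Metric entropy duality and the sample complexity of outcome indistinguishability, ALT 2022, arXiv:2203.04536.

\bibitem{HLZ} Z. Huang, H. Lam and H. Zhang, Evaluating aleatoric uncertainty via conditional generative models, arXiv:2206.04287.

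\bibitem{ISN} M. Ito, A. Saito and T. Nishizeki, Secret sharing scheme realizing general access structure, IEEE Globecom 1987.

\bibitem{KNR} I. Kremer, N. Nisan and D. Ron, On randomized one-round communication complexity, Comput. Complexity 8 (1999), 21--49.

\bibitem{Le} H. V. L\^e, Supervised learning with probabilistic morphisms and kernel mean embeddings, arXiv:2305.06348.

\bibitem{Le26} H. V. L\^e, Estimating conditional expectation, arXiv:2608.09561.

\bibitem{LMPT} H. V. L\^e, H. Q. Minh, F. Protin and W. Tuschmann, Categorical and geometric methods in statistical, manifold, and machine learning, arXiv:2505.03862.

\bibitem{LW} N. Littlestone and M. K. Warmuth, Relating data compression and learnability, manuscript, 1986.

\bibitem{LZJH} S. Liu, X. Zhou, Y. Jiao and J. Huang, Wasserstein generative learning of conditional distribution, arXiv:2112.10039.

\bibitem{Montasser} O. Montasser, Bagging robustly learns VC classes with linear sample complexity, arXiv:2608.13514.

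\bibitem{PMK} S. Park, K.-S. Moon and H. Kim, Minimax rates for conditional generative learning under Wasserstein loss, arXiv:2610.35490.

\bibitem{Vapnik} V. Vapnik, Statistical Learning Theory, Wiley, 1998.

\end{thebibliography}

\end{document}
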